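# Minimax Regret of Dynamics Aggregation via Staggered Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamics aggregation (Lee & Oh, 2024) describes an MDP assembled from arbitrarily many copies of $N$ subMDPs, each with a $d$-dimensional linear transition model. The regret bound stated for this framework is $\tilde O(d^{3/2}H^{3/2}\sqrt{NT}+TH\epsilon_p)$, where $\epsilon_p$ is the aggregation error. We give an algorithm with regret
$$\tilde O\big(H^{3/2}\sqrt{dNT\log A}+\sqrt d\,TH\epsilon_p\big),$$
where $A$ is the number of actions. There is no dependence, even logarithmic, on the number of states, subMDPs or exits. The bound holds for every $T$ when the initial states are i.i.d. For any fixed sequence of initial states, it holds up to an additive term polynomial in $N,d,H,\log A$. We prove a matching lower bound $\Omega(H^{3/2}\sqrt{dNT})$. We also show that the factor $\sqrt d$ in the error term is necessary, and that adaptively chosen initial states can force linear regret.

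## 1 Introduction

Large environments often consist of a few kinds of parts, repeated many times. Lee & Oh (2024) formalized this for reinforcement learning (RL) with linear function approximation. In their framework, $L$ subMDPs are mapped onto $N$ aggregated subMDPs whose transitions are linear in $d$ known features. Their main theorem states a regret of $\tilde O(d^{3/2}H^{3/2}\sqrt{NT}+TH\epsilon_p)$ over $T$ steps with horizon $H$.

For a single linear MDP, the rate $d^{3/2}H^{3/2}\sqrt T$ of Jin et al. (2020) has been improved to $dH\sqrt T$ (Agarwal et al., 2023; He et al., 2023). That improvement does not transfer. Two copies of a subMDP share their dynamics but lead to different places, so the whole MDP can have linear dimension $Ld$ even when $N=1$. This raises a first question.

**Q1**: *What limits the regret of a learner whose guarantee must not depend on the number of states or subMDPs?*

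We show that the regret is $\Omega(H^{3/2}\sqrt{dNT})$ with only two actions. Thus dynamics aggregation is harder than a linear MDP of the same constant dimension by a factor $\sqrt H$. This leaves a factor $d$ between the lower bound and the stated upper bound.

**Q2**: *Can an algorithm attain the lower bound?*

The usual analysis covers the class of value functions used as regression targets. Here that class grows with the number of exits. We avoid covering by running many iterations of policy optimization, each on unused transitions. The main device is to *stagger* the data: successive transitions of an episode go to successive iterations. Targets are then independent of the noise, yet a constant fraction of all transitions is used.

Our contributions are as follows.

- We prove a regret bound with leading term $\tilde O(H^{3/2}\sqrt{dNT\min\{\log A,d\}})$ (Theorem 2). This improves the leading term of Lee & Oh by a factor $d/\sqrt{\log A}$, and by at least $\sqrt d$ for any number of actions.
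- We prove that the dependence on $d,N,H,T$ is optimal up to logarithms, including $\log A$ (Theorem 1(a)).
- We show that the earlier statement needs two corrections. Its error term needs a factor of about $\sqrt d$, and it cannot hold against an adaptive choice of initial states (Theorem 1(b,c)).

## 2 Related Work

**Reinforcement Learning with Linear Function Approximation.** Applied to the whole MDP, the algorithms of Agarwal et al. (2023) and He et al. (2023) have leading term $\tilde O(LdH\sqrt T)$. Amplification of misspecification by $\sqrt d$ was identified by Du et al. (2020) and Lattimore et al. (2020), whose construction we adapt. For linear contextual bandits, Auer (2002) obtained $\sqrt d$ rates by keeping layers of independent samples. Jin (2026) shows that adaptive contexts make that problem strictly harder.

**Policy Optimization.** Running an experts algorithm at each state goes back to Even-Dar et al. (2009). Luo et al. (2021) use bonuses quadratic in the elliptical norm. Liu et al. (2023) evaluate policies optimistically on fresh batches split among the stages. We use all three ideas. To analyze staggered data, we also use online row sampling (Cohen et al., 2016), with the evolving normalization of Goranci et al. (2026).

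**Hierarchical Reinforcement Learning (HRL).** The closest work is Lee & Oh (2024), which extends the tabular equivalent subMDPs of Wen et al. (2020). We know of no later improvement of their bound. Jonsson et al. (2026) study policy identification for tabular subproblems with shared dynamics. Exogenous MDPs (Wan et al., 2024; Maran et al., 2026) also combine a known transition map with unknown randomness, but the learner does not control the law of that randomness.

## 3 Problem Setting

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. Projection onto an interval $I$ is $\mathrm{clip}_I$. For a confidence level $\delta$, let $\ell=C_0\log(2NdT/\delta)$, where $C_0$ is a large absolute constant. The notation $\tilde O$ hides only absolute constants and powers of $\ell$.

### 3.2 Inhomogeneous, Episodic MDPs

The MDP has a finite state space of arbitrary size, $A\ge2$ actions, horizon $H$, unknown kernels $P_h$ and known rewards $r_h\in[0,1]$. We use the standard value functions $V_h^\pi,V_h^*,Q_h^*$ and a deterministic optimal policy $\pi^*$. In episode $k\in[K]$, the learner starts at $s_{k,1}$ and follows a possibly randomized policy $\pi_k$. With $T=KH$,
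$$\mathrm{Regret}=\sum_{k=1}^K(V_1^*-V_1^{\pi_k})(s_{k,1}).$$
The initial states are *oblivious* if they form an arbitrary sequence fixed before the interaction. They are *adaptive* if they may also depend on past episodes. Either kind may depend on the MDP.

### 3.3 Hierarchical Structure

The states are partitioned into subMDPs $\mathcal S^1,\dots,\mathcal S^L$. SubMDP $i$ has an exit set $\mathcal E^i$ and a *type* $n\in[N]$. A known map $\psi_i$ sends $\mathcal S^i\cup\mathcal E^i$ to the aggregated states of that type.

For $s\in\mathcal S^i$, put $\bar s=\psi_i(s)$ and call $(i,\bar s)$ the *class* of $s$. The *outcome* of a transition from $s$ to $s'$ is $y=\psi_i(s')$. Its law is denoted $p_h(\cdot\mid s,a)$.

**Assumption 1** (Linear dynamics aggregation).

1. The outcome $y$ determines the class $g_s(y)$ of the next state. Rewards depend on a state only through its class.
2. There are known features $\phi(\bar s,a)\in\mathbb R^d$, unknown matrices $\mu_h^{(n)}$ and a known $\epsilon_p\ge0$ such that, for states of type $n$,
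$$\|p_h(\cdot\mid s,a)-\phi(\bar s,a)^\top\mu_h^{(n)}\|_1\le\epsilon_p,\qquad \|\phi\|_2\le1,\qquad\|\mu_h^{(n)}f\|_2\le\sqrt d\,\|f\|_\infty .$$

This is the model of Lee & Oh, with $d$ for their $d_\psi$ and their norm constants set to one. Their definition of optimistic Q-values presupposes part 1. Part 2 combines their Assumption 1 and Lemma F.1. For $y$ outside the range of $\psi_i$, we let $g_s(y)$ be a fixed arbitrary class. Rewards that differ by $\epsilon_r$ within a class add $2T\epsilon_r$ to our bounds.

## 4 Limitations of Dynamics Aggregation

**Theorem 1** (Regret lower bounds). *There is an absolute constant $c>0$ such that every algorithm has each of the following expected regrets on some MDP satisfying Assumption 1.*

*(a) For $N\ge1$, $d\ge3$, $H\ge4$, $A=2$, $\epsilon_p=0$ and i.i.d. initial states,*
$$\mathbb E\,\mathrm{Regret}\ge c\min\{T,\ H^{3/2}\sqrt{dNT}\}.$$

*(b) For $N=1$, $d\ge5$, $H\ge2$, $A=4K$ and a fixed initial state,*
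$$\mathbb E\,\mathrm{Regret}\ge c\min\{T,\ TH\epsilon_p\sqrt{d/\log(4K)}\}.$$

*(c) For $N=1$, $d=H=A=2$, $\epsilon_p=0$ and adaptive initial states, $\mathbb E\,\mathrm{Regret}\ge K/4$.*

The proof is in Appendix A. In (a), the learner spends $H/4$ steps selecting one of exponentially many copies of a subMDP. The copies have the same dynamics but reward different outcomes.

Parts (b) and (c) determine what an upper bound can claim. Take $H=2$, $K=d^4$ and $\epsilon_p=\sqrt{\log K/d}$. Then (b) gives regret $\Omega(K)$, whereas the bound stated by Lee & Oh is $\tilde O(K/\sqrt d)$.

Part (c) rules out any sublinear bound free of the state space under adaptive initial states. The earlier proof does not distinguish the two kinds of adversary, and the gap is in its covering step. The covered class has one weight vector, while the regression target uses a separate vector for each neighboring subMDP.

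## 5 Algorithm: SPO-HRL

**Shared regression.** Take a list of stage-$h$ transitions and a query $x=(s,a)$ with feature $\phi$. Let $(\phi_j,y_j)_{j\le m}$ be the features and outcomes of the listed transitions that have the type of $s$. For a function $f$ of classes, define
$$\Lambda=\lambda I+\sum_j\phi_j\phi_j^\top,\qquad \hat Pf(x)=\sum_j\phi^\top\Lambda^{-1}\phi_j\,f(g_s(y_j)),$$
$$u(x)=\|\phi\|_{\Lambda^{-1}}^2,\qquad\omega(x)=u(x)+\epsilon_p\big(1+\sqrt{m\,u(x)}\big)+1/T.$$
Outcomes observed in any copy are thus replayed in the copy containing $s$. Unless stated otherwise, $\lambda=1/(dT)$.

**Policy optimization.** The algorithm stores transitions in *cells* $\mathcal D_h^t$, for iterations $t\in[B]$ and stages $h\in[H]$. Cell $\mathcal D_h^t$ defines $\hat P_h^t,u_h^t,\omega_h^t$. Let $R=(\ell+1)H$ and let $\pi^1$ be uniform. For $t=1,\dots,B$, set $v_{H+1}^t=0$ and compute, backward in $h$,
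$$
\begin{aligned}
b_h^t&=R\,\omega_h^t+\ell R^2u_h^t/H,\\
q_h^t&=\mathrm{clip}_{[-H,R]}\big(r_h+\hat P_h^tv_{h+1}^t+b_h^t\big),\\
v_h^t(s)&=\textstyle\sum_a\pi_h^t(a\mid s)\,q_h^t(s,a),\\
\pi_h^{t+1}(a\mid s)&\propto\pi_h^t(a\mid s)\exp\big(-e^{-1-q_h^t(s,a)/H}\big).
\end{aligned}\tag{1}
$$
The statistical bonus is proportional to $u$, rather than $\sqrt u$. It makes the values optimistic only on average over iterations.

**Algorithm 1** (Staggered Policy Optimization for HRL). The inputs are $B$, a spread $G\in\{1,H\}$ and a rule for labels. All cells start empty. In episode $k$:

1. Compute $\pi_k^1,\dots,\pi_k^B$ from the current cells by (1).
2. Choose a label $t_k\in[B]$ and play $\pi_k^{t_k}$.
3. Draw an independent offset $o_k$ uniformly from $\{-H,\dots,H-1\}$.
4. For every $h$ with $0\le o_k+h<G$, store the stage-$h$ transition in $\mathcal D_h^{t_k+o_k+h}$, if that cell exists.

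At every stage, each delay $o_k+h\in\{0,\dots,G-1\}$ has probability $1/(2H)$. We use three versions, with $B_0=\sqrt{K\log A/(Nd)}$.

| Version | $G$ | $B$ | Labels |
|---|---|---|---|
| Sequential | $H$ | $\lceil B_0\rceil$ | $t_k=\lceil k/m_0\rceil$, where $m_0=\lceil K/B\rceil$ |
| Interleaved | $1$ | $\lceil B_0/\sqrt H\rceil$ | independent and uniform |
| Damped | $H$ | $\lceil B_0/H^4\rceil$ | independent and uniform |

The damped version also spends a bounded number of episodes on rough value estimates. It uses them to modify (1) so that consecutive policies stay close. Appendix C gives the details. All versions run in time polynomial in the number of classes, $A$, $d$ and $T$.

## 6 Regret Analysis

**Theorem 2** (Regret upper bound). *Under Assumption 1, for every $K$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.*

*(a) For i.i.d. initial states, the sequential version satisfies*
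$$\mathrm{Regret}=\tilde O\big(H^{3/2}\sqrt{dNT\log A}+\sqrt d\,TH\epsilon_p\big).$$

*(b) For oblivious initial states, the interleaved or damped version, selected from the known parameters, satisfies*
$$\mathrm{Regret}=\tilde O\Big(H^{3/2}\sqrt{dNT\log A}+\sqrt d\,TH\epsilon_p+\min\big\{\Pi,\ H^2\sqrt{dNT\log A}\big\}\Big),$$
*where $\Pi$ is a fixed polynomial in $N,d,H,\log A$.*

*After pruning the action sets, $\log A$ may be replaced by $d$ in both parts.*

**Discussion of Theorem 2.** Together with Theorem 1(a), part (a) identifies the minimax regret under exact aggregation, for every $T$, as
$$\min\{T,\ H^{3/2}\sqrt{dNT}\}$$
up to logarithmic factors. Part (b) gives the same rate for oblivious initial states once $T$ exceeds a polynomial threshold. By Theorem 1(b), the error term is optimal up to logarithms among bounds polylogarithmic in $A$.

Our polynomial is large: the proof gives $\Pi=N^3d^5H^{36}\log^2A$. Below the resulting threshold, part (b) loses at most $\sqrt H$ against the lower bound. In that range it improves the earlier leading term when $H\log A\ll d^2$.

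## 7 Conclusion

We determined the minimax regret of dynamics aggregation up to logarithms. Its dependence on the feature dimension is $\sqrt d$, and its horizon factor $H^{3/2}$ cannot be reduced. The guarantee is independent of how many copies the environment contains and how they are connected. It remains open whether the additive term for oblivious initial states can be removed.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Agarwal, Y. Jin, T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
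- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Mathematics of Operations Research, 2009.
- G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
- M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
- J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- A. Jonsson, E. Kaufmann, G. Tedeschi, L. Steccanella. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.
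- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- J. Lee, M. Oh. Demystifying linear MDPs and novel dynamics aggregation framework. ICLR, 2024. arXiv:2410.24089.
- Q. Liu, G. Weisz, A. György, C. Jin, C. Szepesvári. Optimistic natural policy gradient: a simple efficient policy optimization framework for online RL. NeurIPS, 2023.
- H. Luo, C.-Y. Wei, C.-W. Lee. Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. NeurIPS, 2021.
- D. Maran, D. Salaorni, M. Restelli. Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862, 2026.
- J. Wan, S. Sinclair, D. Shah, M. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.
- R. Wang, S. Du, L. Yang, R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. NeurIPS, 2020.
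- Z. Wen, D. Precup, M. Ibrahimi, A. Barreto, B. Van Roy, S. Singh. On efficiency in hierarchical reinforcement learning. NeurIPS, 2020.

## A Proof of Theorem 1

In all three constructions, a state records the initial state and the outcomes seen so far in the episode. Each state is its own subMDP, with one child per outcome. Its aggregation map sends each child to the corresponding outcome. States at depth $H+1$, where no action is taken, receive the aggregated state and children of a fixed root. We bound the regret under a random choice of MDP, which suffices.

**Part (a).** Let $m=\lfloor H/4\rfloor$ and let the actions be $\pm1$. Each type has one *steering* aggregated state, whose outcome is the action taken. It also has $d-2$ *test* aggregated states, whose outcomes do not depend on the action. One-hot features in $\mathbb R^d$ represent these dynamics exactly.

A task is a triple $g=(n,j,h)\in[N]\times[d-2]\times\{m+1,\dots,2m\}$. There are $n_0=N(d-2)m$ tasks, and the initial state names a uniformly random one. Draw independent uniform vectors $\theta_g\in\{\pm1\}^m$.

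In task $g$, stage $h$ uses test state $j$ of type $n$, and all other stages steer. The test outcome is $(i,\sigma)\in[m]\times\{\pm1\}$, with probability
$$\frac{1+\Delta\theta_{g,i}\sigma}{2m},\qquad\Delta=\tfrac14\big(1\wedge\sqrt{n_0m/K}\big).$$
If $\sigma$ equals the action $a_i$ taken at stage $i$, every stage after $2m$ pays one. All other rewards are zero. The regret of an episode is therefore at least
$$\frac{H\Delta}{2m}\sum_{i\le m}\Pr(a_i\ne\theta_{g,i}).$$

Flipping $\theta_{g,i}$ changes the law of the earlier episodes by KL divergence at most $4K\Delta^2/(n_0m)\le1/4$. The current episode reveals nothing about $\theta$ before $a_i$ is chosen. By Pinsker's inequality, each error probability is at least $1/4$. The expected regret is at least $KH\Delta/8$, which proves (a).

**Part (b).** Random sign vectors and Hoeffding's inequality give unit vectors $x_1,\dots,x_A\in\mathbb R^{d-1}$ with pairwise inner products at most $\gamma=C\sqrt{\log(4K)/d}$ in absolute value. Use one internal aggregated state, outcomes $\{0,1\}$ and features $(1,x_a)/\sqrt2$.

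Draw independent uniform actions $a_h^*$, and put $\Delta=\frac1{2H}\wedge\frac{\epsilon_p}{4\gamma}$. At stage $h$, outcome 1 has probability $\Delta\mathbf 1\{a=a_h^*\}$. The linear model gives it probability
$$\Delta\,\frac{\gamma+\langle x_a,x_{a_h^*}\rangle}{1+\gamma}.$$
The $\ell_1$ error is at most $4\gamma\Delta\le\epsilon_p$, and $\|\mu_hf\|_2\le\sqrt2(1+2\Delta)\|f\|_\infty\le\sqrt d\|f\|_\infty$. One may add an unreachable copy with exactly the linear dynamics, so that the error is a discrepancy between actual copies.

A stage pays one if some earlier outcome was 1. The optimal value is
$$\sum_h\big(1-(1-\Delta)^{h-1}\big)\ge\Delta H(H-1)/4.$$
Until the learner first plays $a_h^*$ at stage $h$, its observations agree with those in an MDP having no special action at that stage. It therefore ever does so with probability at most $K/A=1/4$. Its expected return per episode is at most $\sum_h(H-h)\Delta/4=\Delta H(H-1)/8$. This proves (b).

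**Part (c).** We use the one-time pad idea of Hardt & Ullman (2014). Let $n=8K$ and draw independent uniform keys $z_1,\dots,z_n\in\{0,1\}^K$. Outcomes lie in $[n]\times\{0,1\}^K\times\{0,1\}$.

At stage 1, action $a\in\{0,1\}$ produces $(j,z_j,a)$ with $j$ uniform. At stage 2, the outcome is uniform over all outcomes. One-hot features of the action give $d=2$.

The initial states are pairs $(k,w)\in[K]\times\{0,1\}^n$. After outcome $(j,z,a)$, stage 2 pays $\mathbf 1\{a=w_j\oplus z(k)\}$. Stage 1 pays zero.

In episode $k$, the adversary draws a fair bit $b$. It sets $w_j=b\oplus z_j(k)$ for each index $j$ not yet observed, and $w_j=0$ otherwise. The bits $z_j(k)$ of unobserved keys have never been used. Hence $b$ is independent of everything the learner sees before acting.

At least $7/8$ of the indices are unobserved. Playing $b$ thus earns at least $7/8$, while the learner earns at most $9/16$ in expectation. This proves (c). ∎

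## B Proof of Theorem 2: Sequential and Interleaved Versions

We may assume $\log A\le K$, since otherwise the bounds are trivial. Then $B\le K$. We write $\mathbb E_\pi$ for an average over a fresh trajectory of $\pi$ with the data held fixed. Inside it, functions with subscript $h$ are evaluated at stage $h$. We write $\mathbb E_k$ for expectation given the history before episode $k$.

The letter $\eta$ denotes a nonnegative random variable with expectation at most $(2NdT\ell)^Ce^{-\ell/2}$. It may change from line to line. Averages and polynomially long sums of such variables are again of this form.

The final inequalities contain polynomially many such terms. They also exclude polynomially many events, each of probability at most $(2NdT)^Ce^{-\ell}$. For large $C_0$, Markov's inequality and a union bound show that, with probability $1-\delta$, none of these events occurs and all these terms are at most $T^{-3}$. No union bound over states is taken.

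**Lemma B.1** (Regression). *Fix the state-action pairs in a list, and let their outcomes be independent. For a fixed class function with $\|f\|_\infty\le F$, the noise $\xi=\hat Pf(x)-\mathbb E\hat Pf(x)$ satisfies*
$$\mathbb Ee^{\theta\xi}\le e^{\theta^2F^2u/2}\quad(\theta\in\mathbb R),\qquad|\mathbb E\hat Pf(x)-P_hf(x)|\le F\big(\sqrt{\lambda du}+\epsilon_p(1+\sqrt{mu})\big).$$
*For $\lambda=1/(dT)$, the last bound is at most $F\omega$.*

*Proof.* The weights $\alpha_j=\phi^\top\Lambda^{-1}\phi_j$ satisfy $\sum\alpha_j^2\le u$, so Hoeffding's lemma gives the first claim. Replace every outcome law by its linear model. This costs at most $F\epsilon_p(1+\sum|\alpha_j|)$, and $\sum|\alpha_j|\le\sqrt{mu}$. The remaining error is at most $F\sqrt d\,\|\phi-\sum\alpha_j\phi_j\|_2=F\sqrt d\,\|\lambda\Lambda^{-1}\phi\|_2\le F\sqrt{\lambda du}$. ∎

**Lemma B.2** (Staggering gives independence). *Condition on all initial states, labels and offsets. There is a filtration $(\mathcal F_h^t)$, ordered by increasing $t$ and then decreasing $h$, with the following properties for the cells at any fixed time $k$.*

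- *The policy $\pi_k^t$ and the state-action pairs in $\mathcal D_1^t,\dots,\mathcal D_H^t$ are $\mathcal F_H^t$-measurable.*
- *The target $v_{h+1}^t$ is $\mathcal F_h^t$-measurable.*
- *Given $\mathcal F_h^t$, the outcomes in $\mathcal D_h^t$ are independent with their true laws. They are measurable at the next step of the filtration.*

*Proof.* Give the stage-$h$ transition of episode $k$ the *index* $t_k+o_k+h$. An episode has at most one transition of each index. We generate the interaction in rounds $t=1,2,\dots$, instead of chronologically.

In round $t$, first advance every episode with $t_k\le t$ through its transitions of index less than $t$. Draw the action of its transition of index $t$, if there is one. Second, draw the next states of these pending transitions, in the order $h=H,\dots,1$.

The first step needs only $\pi_k^{t_k}$. This policy depends on cells of index less than $t_k$, which were completed in earlier rounds. The first step draws no stored outcome, because a stored transition has index at least $t_k$ and is completed in the round of that index.

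Every variable is thus drawn after those on which it depends, from its correct conditional law. The joint law is unchanged. Let $\mathcal F_h^t$ be the information just before the stage-$h$ draws in the second step of round $t$. ∎

Lemma B.1 therefore applies conditionally to every backup. Let $\xi_h^t$ be its noise, and let $F$ be a predictable bound on its target. By Jensen's inequality, $\exp(\theta\,\mathbb E_{\pi^t}[\xi_h^t-\theta F^2u_h^t/2])$ has conditional mean at most one. Multiplying over $(t,h)$ gives, for fixed $\theta\ge1/H$,
$$\sum_{t,h}\mathbb E_{\pi^t}\big[\xi_h^t-\theta F^2u_h^t/2\big]\le\ell/\theta+\eta.\tag{2}$$
The same holds with a predictable indicator multiplying the bracket.

For the next two lemmas, fix the time at which the cells are read and an initial state $s_1$. Let $\tilde q$ denote the backup (1) before clipping. Suppressing indices,
$$\tilde q=\bar q+\xi+b',\qquad\bar q=r_h+P_hv_{h+1}^t,\qquad\ell R^2u/H\le b'\le2b,\tag{3}$$
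where $b'$ is $\mathcal F_h^t$-measurable and $F=R$.

**Lemma B.3** (Optimism on average). $\sum_t(V_1^*-v_1^t)(s_1)\le CH^2(\log A+\ell)+\eta$.

*Proof.* Put $Y_h^t=\exp((V_h^*-v_h^t)/H)$. Fix $(h,s)$ and evaluate all action-dependent quantities at $\pi_h^*(s)$. Let
$$X_t=e^{(V_h^*(s)-\bar q)/H},\qquad z_t=e^{-(\xi+b')/H}.$$
Then $X_t\le e^2$, and $X_t\le P_hY_{h+1}^t$ by Jensen's inequality. Lemma B.1 and (3) give $\mathbb E[z_t^2\mid\mathcal F_h^t]\le1$. Considering separately $\tilde q\le R$ and $\tilde q>R$, we have
$$e^{(V_h^*(s)-q_h^t)/H}\le(X_tz_t\wedge e^2)+e^{-\ell}.$$
Lemma D.1, with center $0$ and $\tau=H$, and Lemma D.2 now yield
$$\sum_tY_h^t(s)\le\sum_tP_hY_{h+1}^t(s,\pi_h^*(s))+C(\log A+\ell)+\eta.$$
Average along $\pi^*$ and sum over $h$. The claim follows from $Y_{H+1}^t=1$ and $e^x\ge1+x$. ∎

**Lemma B.4** (Regret decomposition).
$$\sum_t(V_1^*-V_1^{\pi^t})(s_1)\le CH^2(\log A+\ell)+CH\ell^3\sum_{t,h}\mathbb E_{\pi^t}[1\wedge\omega_h^t]+\eta.$$

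*Proof.* We first show that the lower clip has negligible effect. By (3), Lemma B.1 and convexity,
$$\mathbb E[e^{-\ell\tilde q_h^t/H}\mid\mathcal F_h^t]\le P_he^{-\ell v_{h+1}^t/H},\qquad e^{-\ell v_h^t/H}\le\sum_a\pi_h^t(a\mid\cdot)\,e^{-\ell\tilde q_h^t(\cdot,a)/H}+e^{-\ell R/H}.$$
Backward induction gives $\mathbb E[e^{-\ell\tilde q_h^t(x)/H}\mid\mathcal F_H^t]\le2$ for every $x$. Hence $(-H-\tilde q_h^t(x))_+$ has conditional mean at most $2He^{-\ell}$.

If $\omega\le1$, then $q-\bar q\le\xi+2b+(-H-\tilde q)_+$. Otherwise, $q-\bar q\le R+H$. In both cases,
$$q-\bar q\le\xi\mathbf 1\{\omega\le1\}+CH\ell^3(1\wedge\omega)+(-H-\tilde q)_+.$$
Insert this into the identity
$$(v_1^t-V_1^{\pi^t})(s_1)=\sum_h\mathbb E_{\pi^t}[q_h^t-\bar q_h^t].\tag{4}$$
Sum over $t$, apply (2) with $\theta=1/H$, and add Lemma B.3. ∎

**Lemma B.5** (Potential of one cell). *Insert $m$ transitions of one type into a cell, and evaluate $u,\omega$ at each just before its insertion. Then*
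$$\sum(1\wedge u)\le2d\ell,\qquad\sum(1\wedge\omega)\le2d\ell+m\big(3\epsilon_p\sqrt{d\ell}+1/T\big).$$

*Proof.* The first claim is Lemma D.4. The second follows by Cauchy–Schwarz from
$$1\wedge\omega\le(1\wedge u)+\epsilon_p+\epsilon_p\sqrt{m(1\wedge u)}+1/T.\qquad∎\tag{5}$$

With spread $H$, only about a $1/H$ fraction of a cell comes from the policy it evaluates. The next lemma shows that the preceding policies compensate for this.

**Lemma B.6** (Potential of staggered cells). *Run the sequential version for $Bm_0\le2K$ episodes with i.i.d. initial states. For the final cells, outside an excluded event,*
$$m_0\sum_{t,h}\mathbb E_{\pi^t}[1\wedge\omega_h^t]=\tilde O\big((B+H)NdH+\sqrt d\,T\epsilon_p\big).$$
*Here $\mathbb E_{\pi^t}$ also averages over the initial state.*

*Proof.* Partition $[B]$ into consecutive windows of length $H$, the last possibly shorter. Fix a window $I$, a stage $h$ and a type $n$. Enumerate chronologically the episodes with labels in $I$. Let $\phi_i$ be the stage-$h$ feature of episode $i$ if its state has type $n$, and zero otherwise. With $p=1/(2H)$, define
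$$\Sigma_0=\lambda I,\qquad z_i=\|\phi_i\|_{\Sigma_{i-1}^{-1}}^2,\qquad c_i=1\wedge\frac1{2\ell z_i},\qquad\Sigma_i=\Sigma_{i-1}+\tfrac p2c_i\phi_i\phi_i^\top.$$

*Step 1: each cell dominates the common matrix.* Fix $t\in I$. For episodes with label at most $t$, let $\chi_i$ indicate storage in $\mathcal D_h^t$. Given the past and $\phi_i$, it is Bernoulli$(p)$. Put
$$M_i=\sum_{j\le i}(p/2-\chi_j)c_j\phi_j\phi_j^\top,\qquad\Phi_i=\operatorname{tr}\exp\big(2\ell\,\Sigma_i^{-1/2}M_i\Sigma_i^{-1/2}\big).$$
For $0\preceq X\preceq I$, we have $\mathbb Ee^{(p/2-\chi_i)X}\preceq I$, since $1-e^{-x}\ge x/2$ on $[0,1]$. By the choice of $c_i$ and the Golden–Thompson inequality, replacing $M_{i-1}$ by $M_i$ does not increase the potential in conditional expectation.

Next replace $\Sigma_{i-1}$ by $\Sigma_i$. By Courant–Fischer, each eigenvalue $\nu$ of the exponent becomes at most $\max\{\nu,0\}$. This increases the potential by at most $d$. Thus $\mathbb E\Phi_i\le d(i+1)$.

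At the last episode $i$ with label $t$, Markov's inequality gives $M_i\preceq\Sigma_i/2$, except with probability $d(2K+1)e^{-\ell}$. The Gram matrix of the cell then dominates $\Sigma_i-M_i\succeq\Sigma_i/2$. Consequently, $u_h^t(x)\le2\|\phi(x)\|^2_{\Sigma_{j-1}^{-1}}$ for all queries $x$ of type $n$ and all episodes $j$ with label $t$.

*Step 2: sum over the window.* Since $1\wedge z_i\le(4\ell/p)\cdot\frac p2c_iz_i$, Lemma D.4 gives $\sum_i(1\wedge z_i)\le16Hd\ell^2$. Let $\mathbf 1_n$ indicate type $n$ at stage $h$. Step 1 and Lemma D.3 give
$$U:=m_0\sum_{t\in I}\mathbb E_{\pi^t}[\mathbf 1_n(1\wedge u_h^t)]\le2\sum_i\mathbb E_i[1\wedge z_i]\le CHd\ell^2.$$

*Step 3: the aggregation error.* Let $E=m_0\sum_t\mathbb E_{\pi^t}\mathbf 1_n$, where the sum runs over $I$ and the preceding window. By Lemma D.3, the number $m^t$ of type-$n$ transitions in $\mathcal D_h^t$ is at most $E/H+\ell$ for each $t\in I$. Cauchy–Schwarz yields
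$$m_0\sum_{t\in I}\mathbb E_{\pi^t}\Big[\mathbf 1_n\sqrt{m^t(1\wedge u_h^t)}\Big]\le\sqrt{E/H}\sqrt{EU}+\sqrt\ell\,E\le C\ell\sqrt d\,E.$$
There are $\lceil B/H\rceil HN$ triples $(I,h,n)$, and their values of $E$ sum to at most $4T$. Now apply (5). ∎

**Proof of Theorem 2(a).** Extending the run to $Bm_0$ episodes only increases regret. Cells of index less than $t$ are complete before label $t$ is played. Hence the played policies are those computed from the final cells.

Lemma D.3 bounds the regret by twice the sum of its conditional means, plus $H\ell$. Average Lemma B.4 over the initial state and apply Lemma B.6. This gives
$$\mathrm{Regret}=\tilde O\Big(\frac{KH^2\log A}B+(B+H)NdH^2+\sqrt d\,TH\epsilon_p\Big).$$
If $B_0\ge H$, this is the claimed bound. If $B_0<H$, the claim follows from $\mathrm{Regret}\le T$. ∎

**The interleaved version.** Let $X_k$ be $1\wedge\omega$ for the transition stored in episode $k$, evaluated in its cell before insertion. Set $X_k=0$ if none is stored. Then
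$$\mathbb E_kX_k=\frac1{2HB}\sum_{t,h}\mathbb E_{\pi_k^t}[1\wedge\omega_{k,h}^t].$$
Lemma B.5 gives $\sum_kX_k=\tilde O(BHNd+\sqrt dK\epsilon_p)$. Apply Lemma B.4 at each time $k$ with initial state $s_{k,1}$. Apply Lemma D.3 both to $X_k$ and to the regrets of the episodes. We obtain
$$\mathrm{Regret}=\tilde O\Big(\frac{KH^2\log A}B+BNdH^3+\sqrt d\,TH\epsilon_p\Big).$$
Substituting $B$, and using $\mathrm{Regret}\le T$ when $B_0<\sqrt H$, gives
$$\mathrm{Regret}=\tilde O\big(H^2\sqrt{dNT\log A}+\sqrt d\,TH\epsilon_p\big).\tag{6}$$

## C Proof of Theorem 2: Damped Version

Set $H_h=H+1-h$ and
$$\kappa=H^{-14},\qquad\zeta=e^{-\ell},\qquad J=\lceil NHd\log_2(1+K)\rceil+1,\qquad\iota=H\log(2A/\zeta)+\ell,$$
$$\lambda_0=4d\ell,\qquad\gamma=\sqrt{2J}\big(\sqrt{2\iota}+\sqrt{\lambda_0d}+1\big),\qquad K_0=\lceil400\gamma^2NdH^3\ell/\kappa^2\rceil.$$
This version is used only when $\epsilon_p\le1/K_0$.

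### C.1 The pilot

Rough value estimates come from a separate *pilot*. It combines reward-free exploration (Wang et al., 2020) with determinant doubling (Abbasi-Yadkori et al., 2011).

The pilot stores transitions in $J$ buckets. For each stage and type, it maintains $\Sigma=I+\sum\phi\phi^\top$ over all buckets. A new phase begins whenever one of these determinants has more than doubled during the current phase. There are at most $J$ phases.

At the start of phase $j$, form $\hat P_h$ from bucket $j$ alone, with regularization $\lambda_0$. Freeze $\beta_h(x)=\gamma\|\phi(x)\|_{\Sigma^{-1}}+\epsilon_p$. Starting from zero terminal values, compute
$$\hat Q_h=\mathrm{clip}_{[0,H_h]}(r_h+\hat P_h\hat V_{h+1}),\qquad\hat V_h=\max_a\hat Q_h,$$
$$W_h=\mathrm{clip}_{[0,1]}(\hat P_hw_{h+1}+2\beta_h+\zeta),\qquad w_h=\max_aW_h.$$

The pilot takes episode $k$ if $w_1(s_{k,1})>\kappa$ and it has taken fewer than $K_0$ episodes. It acts greedily with respect to $W$. It stores one transition, from a uniformly random stage, in a uniformly random bucket. All other episodes are *main* episodes, and the pilot ignores their data.

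Define $\rho_h=\sqrt{\kappa+(1-\kappa)w_h}\in[\sqrt\kappa,1]$.

**Lemma C.1** (Pilot). *Outside an excluded event, every main episode has $\rho_1(s_{k,1})^2\le2\kappa$. Moreover, each phase has sets $\mathcal G_h$ of good states such that $\mathcal G_1$ contains all initial states and, for $s\in\mathcal G_h$ and every $a$,*
$$P_h(\mathcal G_{h+1}^c\mid s,a)\le\zeta,\qquad P_h\rho_{h+1}^2(s,a)\le\rho_h(s)^2,$$
$$|\hat Q_h-r_h-P_h\hat V_{h+1}|(s,a)\le H\rho_h(s)^2,\qquad|\hat Q_h-Q_h^*|(s,a)\le H\rho_h(s)^2.$$

*Proof.* *Step 1: bucket matrices.* Fix a stage and type, and let $S_j=\sum\phi\phi^\top$ over bucket $j$. Apply Lemma D.3 with $x=2d\ell$ to the quadratic forms on a $1/(4K)$-net of the unit sphere. The net has at most $e^{d\ell}$ points. At all times we obtain
$$\Sigma/J\preceq2S_j+(4d\ell+2)I\preceq2(\lambda_0I+S_j).$$
Thus the bucket regression has $u\le2J\|\phi\|_{\Sigma^{-1}}^2$.

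*Step 2: good states.* The outcomes in bucket $j$ do not affect the pilot before phase $j$, and they come from distinct episodes. Condition on all its other stored information at the start of that phase. These outcomes are then independent with their true laws.

The functions $f\in\{\hat V_{h+1}/H,w_{h+1}\}$ use only the outcomes at later stages. Also $\epsilon_p\sqrt m\le1$. By Lemma B.1 and Step 1, each inequality
$$|(\hat P_h-P_h)f|(s,a)\le\beta_h(s,a)$$
fails with probability at most $2e^{-\iota}$.

Let $\mathcal G_{H+1}$ contain all states. Put $s$ in $\mathcal G_h$ if, for every $a$, both inequalities hold and $P_h(\mathcal G_{h+1}^c\mid s,a)\le\zeta$. By Markov's inequality, $\nu_h=\max_s\Pr(s\notin\mathcal G_h)$ satisfies
$$\nu_h\le A(4e^{-\iota}+\nu_{h+1}/\zeta).$$
Hence $\nu_1\le4e^{-\iota}(2A/\zeta)^H=4e^{-\ell}$. Take a union bound over phases and the $K$ fixed initial states.

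*Step 3: accuracy.* At good states,
$$1\wedge(P_hw_{h+1}+\beta_h+\zeta)\le W_h\le P_hw_{h+1}+(1\wedge3\beta_h)+\zeta.\tag{7}$$
Thus $P_hw_{h+1}\le w_h$, and the Bellman residual of $\hat Q_h$ is at most $H(1\wedge\beta_h)\le HW_h$.

Backward induction also gives $|\hat Q_h-Q_h^*|\le HW_h$. This is trivial if $W_h=1$. Otherwise, the error is at most $H(\beta_h+P_hw_{h+1}+\zeta)\le HW_h$. Since $W_h\le w_h\le\rho_h^2$, the displayed properties follow.

*Step 4: the cap is not reached.* In a pilot episode, telescope the upper bound in (7) until the first bad state. This gives
$$\kappa<\sum_h\mathbb E_{\pi_k}\big[1\wedge3\gamma\|\phi\|_{\Sigma^{-1}}\big]+H(3\epsilon_p+2\zeta).$$
The last term is at most $\kappa/2$. By Jensen's inequality, the stored transition has conditional mean of $1\wedge\|\phi\|_{\Sigma^{-1}}^2$ at least $\kappa^2/(36\gamma^2H^2)$.

Within a phase, each current matrix is at most twice its frozen value. Lemma D.4 therefore bounds the realized sum by $4NHd\ell$. Lemma D.3 bounds the sum of conditional means by $10NHd\ell$. There are thus fewer than $K_0$ pilot episodes, and every main episode has $w_1(s_{k,1})\le\kappa$. ∎

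### C.2 The damped backup

Main episodes run Algorithm 1 with the following replacement for (1), using the current pilot estimates. Suppressing the argument $s$, define
$$\mathcal A_h=\{a:\hat Q_h(a)\ge\hat V_h-2H\rho_h^2\},\qquad\tau_h=10H^4\rho_h,$$
$$I_h=[\hat V_h-5HH_h\rho_h,\ \hat V_h+5HH_h\rho_h]\cap[-H_h,3H_h].$$
Let $\pi_h^1$ be uniform on $\mathcal A_h$. For a query in cell $\mathcal D_h^t$, put
$$\sigma=\sqrt{2\ell u},\qquad F=3H\wedge(\rho_h/\sigma),\qquad b=3H\omega+200H^5\ell u,$$
$$\tilde q=b+\begin{cases}r_h+\hat P_h^tv_{h+1}^t,&F=3H,\\ \hat Q_h+\hat P_h^t\,\mathrm{clip}_{[-F,F]}(v_{h+1}^t-\hat V_{h+1}),&F<3H.\end{cases}$$
Set $q_h^t=\mathrm{clip}_{I_h}\tilde q$, define $v_h^t$ as before, and update
$$\pi_h^{t+1}(a)\propto\pi_h^t(a)\exp\big(-e^{-1-(q_h^t(a)-\hat V_h)/\tau_h}\big).$$

At every state, $|v_h^t-\hat V_h|\le5H^2\rho_h$, and the regression target is bounded by $F$.

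The pilot's entire run is independent of the main data. We condition on a run satisfying Lemma C.1, and Lemma B.2 remains valid.

**Lemma C.2** (One backup). *Let $s\in\mathcal G_h$, $a\in\mathcal A_h(s)$ and $\bar q=r_h+P_hv_{h+1}^t$. Then $\bar q\in I_h$. The event $|\xi|\le\rho_h$ has conditional probability at least $1-2e^{-\ell}$, and on it*
$$\bar q+\xi+F^2u/\tau_h\le q_h^t\le\bar q+\xi+(2b\wedge5H).$$

*Proof.* Write $\rho=\rho_h(s)$. Lemma C.1 and Jensen's inequality give $P_h\rho_{h+1}\le\rho$. Therefore
$$|\bar q-\hat V_h|\le3H\rho^2+5HH_{h+1}\rho,\qquad-H_{h+1}\le\bar q\le1+3H_{h+1}.$$
It follows that $[\bar q-\rho,\bar q+2\rho]\subset I_h$.

When $F<3H$, the pilot estimate and truncation add a bias beyond that in Lemma B.1. Use $|z-\mathrm{clip}_{[-F,F]}z|\le z^2/F$ and $\rho<3H\sigma$ to bound this bias by
$$H\rho^2+25H^4\rho^2/F\le84H^5\sigma^2=168H^5\ell u.$$
In both cases, then, $\tilde q=\bar q+\xi+b'$ with $32H^5\ell u\le b'\le2b$.

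We have $F^2u\le9H^2u\wedge\rho^2/(2\ell)$ and $\tau_h\ge10H^{-3}$. These give the tail bound on $\xi$, and also $F^2u/\tau_h\le b'\wedge\rho$.

If $|\xi|\le\rho$, the point $\bar q+\xi+F^2u/\tau_h$ lies in $I_h$ and is at most $\tilde q$. The clipped value lies between this point and $\tilde q$. Finally, $q_h^t-\bar q-\xi\le4H+1\le5H$. ∎

**Lemma C.3** (Regret decomposition). *Put $\Gamma=H(1\wedge\omega)+H^5\ell(1\wedge u)$. In each main episode,*
$$\sum_t(V_1^*-V_1^{\pi^t})(s_{k,1})\le CH^{-2}(\log A+\ell)+C\sum_{t,h}\mathbb E_{\pi^t}\Gamma_h^t+\eta.$$

*Proof.* *Optimism.* Let $V_h^\circ$ be $V_h^*$ clipped to $[\hat V_h-H\rho_h^2,\hat V_h+H\rho_h^2]$. At good states, $V_h^\circ=V_h^*$ and $\pi_h^*(s)\in\mathcal A_h(s)$. At all states, $|V_h^\circ-v_h^t|\le\tau_h$.

Define $\Psi(z,\tau)=\tau(e^{z/\tau}-1)$. This function is jointly convex, is nonincreasing in $\tau$, and satisfies $\Psi(z,\tau)\ge z$. It is increasing and $e$-Lipschitz in $z$ for $z\le\tau$. Write $\Psi_h^t=\Psi(V_h^\circ-v_h^t,\tau_h)$.

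Fix a good state and its optimal action. Apply Lemma D.1 with center $\hat V_h$. Apply Lemmas C.2 and D.2 with
$$X_t=e^{(V_h^\circ-\bar q^t)/\tau_h}\le e,\qquad z_t=e^{-(\xi+F^2u/\tau_h)/\tau_h},\qquad\mathbb E[z_t^2\mid\mathcal F_h^t]\le1.$$
The events $|\xi|>\rho_h$ contribute only to $\eta$. We obtain
$$\sum_t\Psi_h^t\le\sum_t\Psi(V_h^\circ-\bar q^t,\tau_h)+C\tau_h(\log A+\ell)+\eta.$$
Now $V_h^\circ-\bar q^t\le P_h(V_{h+1}^\circ-v_{h+1}^t)+H\zeta$ and $\tau_h\ge P_h\tau_{h+1}$. The properties of $\Psi$ imply
$$\Psi(V_h^\circ-\bar q^t,\tau_h)\le P_h\Psi_{h+1}^t+eH\zeta.$$

Any policy leaves the good states with probability at most $H\zeta$, and $|\Psi_h^t|\le30H^4$ everywhere. Also, $\mathbb E_{\pi^*}\tau_h\le\tau_1(s_{k,1})+10H^5\zeta\le CH^{-3}$. Telescoping along $\pi^*$ gives
$$\sum_t(V_1^*-v_1^t)(s_{k,1})\le CH^{-2}(\log A+\ell)+\eta.$$

*Evaluation.* Use (4) and the upper bound in Lemma C.2. At a bad state, or when $|\xi|>\rho_h$, the excess over that bound is at most $4H+|\xi|$. Since the conditional variance of $\xi$ is at most one, these cases contribute only to $\eta$.

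Apply (2) with $\theta=H^3$. Both $2b\wedge5H$ and $H^3F^2u$ are at most $C\Gamma$, which completes the proof. ∎

**Proof of Theorem 2(b).** The interval $I_h$ has length at most $\tau_h/H^2$. The loss in the policy update is $1/\tau_h$-Lipschitz on this interval. Hence
$$\big|\log(\pi_h^{t+1}/\pi_h^t)\big|\le H^{-2}\quad\text{on }\mathcal A_h.$$
For $0\le j<t\wedge H$, the trajectory law of $\pi^t$ is therefore at most $e$ times that of $\pi^{t-j}$.

Give cells of index $t$ the weight $H/(t\wedge H)$. Let $X_k$ be the weighted sum of $\Gamma$ over the transitions stored in main episode $k$, evaluated before insertion. Each such cell receives data from $t\wedge H$ labels, so
$$\mathbb E_kX_k\ge\frac1{2eB}\sum_{t,h}\mathbb E_{\pi_k^t}\Gamma_{k,h}^t.$$

The weights of all indices sum to at most $B+H\ell$. The weights within one episode sum to at most $H\ell$, since its indices are distinct. Thus $X_k=\tilde O(H^6)$, and Lemma B.5 gives
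$$\sum_kX_k=\tilde O\big((B+H)NdH^6+\sqrt d\,TH\epsilon_p\big).$$
Combine this with Lemmas C.3 and D.3, and add $HK_0$ for the pilot. The regret is
$$\tilde O\Big(\frac{K\log A}{BH^2}+(B+H)NdH^6+\sqrt d\,TH\epsilon_p+HK_0\Big)=\tilde O\big(H^{3/2}\sqrt{dNT\log A}+\sqrt d\,TH\epsilon_p+HK_0\big).$$

If $\epsilon_p>1/K_0$, use the interleaved version. By the arithmetic–geometric mean inequality, the first term of (6) is at most
$$\sqrt d\,TH\epsilon_p+N\sqrt d\,H^3K_0\log A.$$
Since $K_0=\tilde O(N^2d^2H^{32}(H\log A+d^2))$, the additive term is $\tilde O(\Pi)$ in either case. Choosing the interleaved version also when $H^2\sqrt{dNT\log A}\le\Pi$ proves (b). ∎

**Replacing $\log A$ by $d$.** Partition the unit ball into $e^{\tilde O(d)}$ sets of diameter at most $1/(\sqrt d\,TH)$. For each stage and class, keep one action of highest reward among those with features in each set.

Choose a representative state for each class, and let $\bar V$ be the optimal value of the resulting MDP on classes. Outcome laws within a class differ by at most $2\epsilon_p$. Backward induction gives $|\bar V_1-V_1^*|\le2H^2\epsilon_p$.

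Replace each optimal action of that MDP by the retained action from the same set. In the true MDP, its backup of $\bar V_{h+1}$ is at least $\bar V_h-2H\epsilon_p-1/T$. Pruning thus costs at most $4TH\epsilon_p+1$ over all episodes.

The preceding proofs allow action sets that depend on the stage and class. They therefore apply with $\log A=\tilde O(d)$. ∎

## D Technical Lemmas

**Lemma D.1** (Exp-concave weights; cf. Cesa-Bianchi & Lugosi, 2006). *Fix a center $c$ and $\tau>0$, and put $\mathcal L(z)=e^{-1-(z-c)/\tau}$. Suppose $q^t(a)\ge c-\tau$. Let $\pi^1$ be uniform on at most $A$ actions, $\pi^{t+1}\propto\pi^te^{-\mathcal L(q^t)}$ and $v^t=\langle\pi^t,q^t\rangle$. For each of these actions $a$ and each $V\le c+\tau$,*
$$\sum_te^{(V-v^t)/\tau}\le\sum_te^{(V-q^t(a))/\tau}+e^2\log A.$$

*Proof.* On $[c-\tau,\infty)$, we have $(e^{-\mathcal L})''=e^{-\mathcal L}(\mathcal L^2-\mathcal L)/\tau^2\le0$. Therefore
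$$A^{-1}e^{-\sum_t\mathcal L(q^t(a))}\le\prod_t\langle\pi^t,e^{-\mathcal L(q^t)}\rangle\le e^{-\sum_t\mathcal L(v^t)}.$$
Take logarithms and multiply by $e^{1+(V-c)/\tau}\le e^2$. ∎

**Lemma D.2** (Multiplicative noise). *Let $X_t\in[0,e^2]$ be predictable. Let $z_t\ge0$ be adapted, with conditional second moment at most one. Then*
$$\sum_t(X_tz_t\wedge e^2)\le\sum_tX_t+2e^2\ell+\eta.$$

*Proof.* Put $D_t=(X_tz_t\wedge e^2)-X_t$ and $c=e^{-2}/2$. We have $D_t\le X_t(z_t-1)$, $|D_t|\le X_t|z_t-1|$ and $|cD_t|\le1/2$. Hence
$$e^{cD_t}\le1+cD_t+c^2D_t^2\le1+cX_t(z_t^2-1)/2.$$
It follows that $\mathbb Ee^{c\sum D_t}\le1$, and so $\mathbb E(\sum D_t-\ell/c)_+\le e^{-\ell}/c$. ∎

**Lemma D.3** (Sums and conditional means). *Let $X_i\in[0,M]$ be adapted, with conditional means $\bar X_i$. With probability at least $1-2e^{-x}$, all partial sums satisfy*
$$\sum\bar X_i\le2\sum X_i+2Mx,\qquad\sum X_i\le2\sum\bar X_i+Mx.$$

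*Proof.* On $[0,1]$, $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Thus $\exp(\sum(\bar X_i/2-X_i)/M)$ and $\exp(\sum(X_i-2\bar X_i)/M)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma D.4** (Elliptical potential; Abbasi-Yadkori et al., 2011, Lemma 11). *If $\|\phi_i\|_2\le1$ and $\Lambda_i=\lambda I+\sum_{j\le i}\phi_j\phi_j^\top$ with $\lambda>0$, then*
$$\sum_{i\le m}\big(1\wedge\|\phi_i\|_{\Lambda_{i-1}^{-1}}^2\big)\le2d\log(1+m/\lambda).$$
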